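# Distributed Computation of Stochastic GNE in Monotone Games with Partial Information: Warm-Started Best Responses and a Sharp Sampling Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns stochastic generalized Nash equilibrium problems with compact convex local sets, shared affine constraints and a solvable KKT system. Each player samples unbiased subgradients with controlled second moments and communicates only with its neighbors in a connected graph. Huang and Hu solve such problems by a Douglas–Rachford scheme with relaxation parameters $\gamma_k$ and $T_k$ samples per iteration. Their convergence theorem requires $\sum_k\gamma_k/\sqrt{T_k}<\infty$, and a game that is strongly monotone and Lipschitz or has a monotone extension to the space of estimates. We keep their outer iteration and replace the inner solver by a warm-started, averaged one. When $\sup_k\gamma_k<1$ and $\sum_k\gamma_k=\infty$, we prove that $\sum_k\gamma_k^2/T_k<\infty$ suffices for almost sure convergence to a variational equilibrium. One sample per iteration is therefore enough. Under their hypothesis on the game, no communication is added. If neighbors exchange one message per sample, the result holds for every monotone game with continuous objectives, without smoothness or a Lipschitz pseudogradient. Conversely, if $\sum_k\gamma_k^2/T_k=\infty$, there is an admissible game on which convergence fails almost surely, with either the new or the original solver.

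## I. Introduction

A generalized Nash equilibrium problem describes selfish players who are coupled through their costs and through shared resources. In its stochastic version (SGNEP), the costs are expectations that can only be sampled. On a network there is a further obstacle: a player does not see the decisions that enter its cost and must learn them through its neighbors. This is the partial-decision information setting [2].

Huang and Hu [1] treat this setting by Douglas–Rachford (DR) splitting. In major iteration $k$, each player approximates an augmented best response by $T_k$ stochastic subgradient steps on a box and projects once onto its local feasible set. A relaxation step with parameter $\gamma_k$ follows. Their main result [1, Thm. 3] gives almost sure convergence if $\sum_k\gamma_k(1-\gamma_k)=\infty$ and

$$\sum_k \gamma_k/\sqrt{T_k}<\infty .$$

This forces $T_k$ to be unbounded. The game must also be strongly monotone and Lipschitz, or have an extended pseudogradient that becomes monotone after a Laplacian penalty is added. They ask whether the summability condition can be relaxed [1, Sec. VI].

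Other results impose different restrictions. Under partial-decision information, the forward–backward methods of [3] assume a strongly monotone Lipschitz pseudogradient and superlinearly growing batches. Merely monotone SGNEPs are treated in [4]–[6] under Lipschitz continuity and with variance reduction. Tikhonov regularization avoids growing batches [7], and has recently given mean-square convergence for monotone games with nonlinear shared constraints [8].

The closest single-sample result on networks that we know is that of Lei, Shanbhag and Chen [9]. It proves almost sure convergence over time-varying graphs for monotone aggregative games with Lipschitz coupling and private nonsmooth terms. It has no shared constraints, and it uses a vanishing regularization coordinated with the step sizes. To our knowledge, almost sure convergence has not been established for general merely monotone SGNEPs under partial-decision information with a bounded number of samples per iteration.

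Our contributions are as follows. They assume $\sup_k\gamma_k<1$, $\sum_k\gamma_k=\infty$, and the standing assumptions of Sections II–IV.

First, we change only the inner solver of [1] and prove almost sure convergence, for the games considered there, under

$$\sum_k \gamma_k^2/T_k<\infty .$$

The sequence $\gamma_k/\sqrt{T_k}$ thus needs to lie in $\ell^2$ instead of $\ell^1$, and $T_k\equiv1$ is allowed.

Second, with one exchange between neighbors per sample, the same condition suffices for every monotone game. The pseudogradient may be set-valued and non-Lipschitz, and the players need no monotonicity or Lipschitz constant.

Third, the condition is necessary for convergence on the whole class of games. No weaker condition works for our solver or for that of [1].

The main step is a Lyapunov function that contains the state of the inner solver. The first-order error caused by an inexact best response cancels against the progress of that solver, so it never has to be estimated. Two earlier ideas lie behind this. A warm-started subgradient loop that passes an average to an outer method is the device of Lan's gradient sliding [10]. A cancellation between two storage functions underlies the deterministic, continuous-time Heavy Anchor dynamics of Gadjov and Pavel [11]. With one sample per iteration and no constraints or estimates, our scheme is a noisy discretization of those dynamics. The partial-information results of [11] need a monotone extended pseudogradient or an inverse Lipschitz property. For inexact ADMM in stochastic optimization, the related condition $\sum_k1/T_k<\infty$ appears in [12].

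Section II formulates the problem, and Section III presents the outer iteration. Section IV constructs the solver and states the main theorems. Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

*Basic Notations:* We write $[a;b]$ for a vertical stack and $\mathrm{blkd}$ for a block diagonal matrix. The normal cone of a closed convex set $S$ is $N_S$, and the projection onto $S$ is $\mathrm{Pj}_S$. The sets of zeros and fixed points of an operator are denoted by $\mathrm{Zer}$ and $\mathrm{Fix}$. Norms and inner products without subscripts are Euclidean.

## II. Problem Formulation

### A. Stochastic Game Formulation and SGNE

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Player $i$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ to solve

$$\min_{x_i\in\mathcal X_i}\ \mathbb J_i(x_i;x_{-i})=\mathbb E[J_i(x_i;x_{-i},\xi_i)]\quad\text{subject to}\quad Ax\le c, \tag{1}$$

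where $A=[A_1,\dots,A_N]\in\mathbb R^{m\times n}$ and $n=\sum_in_i$. Put $\mathcal X=\prod_i\mathcal X_i$. The pseudogradient is $\mathbb F(x)=\prod_i\partial_{x_i}\mathbb J_i(x_i;x_{-i})$.

**Assumption 1** (Objectives). Each $\mathbb J_i:\mathbb R^n\to\mathbb R$ is continuous, and convex in $x_i$.

By the subgradient inequality, $\mathbb F$ then has a closed graph and is bounded on bounded sets. Its values are nonempty and convex.

A feasible $x^*$ is a *variational stochastic generalized Nash equilibrium* (v-SGNE) if some $f\in\mathbb F(x^*)$ satisfies $\langle f,x-x^*\rangle\ge0$ for all $x\in\mathcal X$ with $Ax\le c$. This holds whenever $(x^*,\lambda^*)$ solves the KKT system

$$0\in\mathbb F(x)+A^T\lambda+N_{\mathcal X}(x),\qquad 0\in c-Ax+N_{\mathbb R^m_+}(\lambda). \tag{2}$$

**Assumption 2** (Feasible Sets and Existence). Each $\mathcal X_i$ is nonempty, compact and convex, and (2) has a solution.

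In [1], solvability of (2) comes from the existence of a v-SGNE and a constraint qualification. As there, we fix compact boxes $\mathcal X_i^B\supseteq\mathcal X_i$ and put $\mathcal X^B=\prod_i\mathcal X_i^B$.

### B. Network Game Formulation

**Assumption 3** (Communicability). The players are the nodes of a connected undirected graph without self-loops.

Let $\mathcal N_i$ be the set of neighbors of $i$. Let $B$ be the node–edge incidence matrix for some orientation, and let $L=BB^T$, with smallest positive eigenvalue $\sigma_1$. Put $B_n=B\otimes I_n$ and $L_n=L\otimes I_n$, and define $B_m,L_m$ in the same way.

Player $i$ holds a multiplier $\lambda_i\in\mathbb R^m$ and a vector $y_i=[y_i^j]_{j\in\mathcal N}\in\mathbb R^n$. The latter consists of its decision $y_i^i$ and its estimates $y_i^{-i}$. Each edge holds consensus multipliers in $\mathbb R^n$ and $\mathbb R^m$. We stack all these variables as $\psi=[\mathbf y;\boldsymbol\lambda;\boldsymbol\mu;\mathbf z]$.

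Define selection matrices by $\mathcal R\mathbf y=[y_i^i]_i$ and $P\psi=\mathcal R\mathbf y$. The extended pseudogradient is $\tilde{\mathbb F}(\mathbf y)=\prod_i\partial_{x_i}\mathbb J_i(y_i^i;y_i^{-i})$. Fix $\rho_\mu,\rho_z\ge0$.

**Assumption 4** (Convergence Condition). One of the following cases holds, and it is fixed from now on.

- **Case 1.** Either
  - (a) $\mathcal R^T\tilde{\mathbb F}+\frac{\rho_\mu}2L_n$ is monotone; or
  - (b) $\mathbb F$ is $\eta$-strongly monotone and $\theta_1$-Lipschitz, $\tilde{\mathbb F}$ is $\theta_2$-Lipschitz, and $\rho_\mu\ge\frac2{\sigma_1}\big(\frac{(\theta_1+\theta_2)^2}{4\eta}+\theta_2\big)$.
- **Case 2.** $\mathbb F$ is monotone on $\mathcal X^B$. There is also a constant $\theta$ such that, for all $i$ and all $x,x'\in\mathcal X^B$ with $x_i=x_i'$, every element of $\partial_{x_i}\mathbb J_i(x)$ lies within $\theta\|x-x'\|$ of $\partial_{x_i}\mathbb J_i(x')$.
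- **Case 3.** $\mathbb F$ is monotone on $\mathcal X^B$.

Case 1 covers [1, Assumption 5]. Case 3 contains the other two; for 1(a), test monotonicity at consensus points. We distinguish the cases because they will use different communication protocols.

Put $\mathbb G(\mathbf y)=\tilde{\mathbb F}(\mathbf y)$ in Case 1, and $\mathbb G(\mathbf y)=\mathbb F(\mathcal R\mathbf y)$ in Cases 2 and 3. In every case $\mathbb G(\mathbf 1_N\otimes x)=\mathbb F(x)$. Let $\Lambda=\mathrm{blkd}(A_i)_i$, choose $\mathbf c=[c_i]_i$ with $\sum_ic_i=c$, and set

$$D=\frac12\begin{bmatrix}\rho_\mu L_n&(\Lambda\mathcal R)^T&B_n&0\\-\Lambda\mathcal R&\rho_zL_m&0&B_m\\-B_n^T&0&0&0\\0&-B_m^T&0&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\\mathbf c\\0\\0\end{bmatrix}. \tag{3}$$

The symmetric part of $D$ is $\frac12\mathrm{blkd}(\rho_\mu L_n,\rho_zL_m,0,0)\succeq0$. With $\mathcal C=\{\psi:P\psi\in\mathcal X,\ \boldsymbol\lambda\ge0\}$, define

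$$\mathbb T\psi=2D\psi+b+P^T\mathbb G(\mathbf y)+N_{\mathcal C}(\psi). \tag{4}$$

The next lemma is [1, Thm. 1] in Case 1. We include the argument to cover all three cases.

**Lemma 1.** Under Assumptions 1–3, $\mathrm{Zer}(\mathbb T)\neq\varnothing$. Every zero has $\mathbf y=\mathbf 1_N\otimes x^*$ and $\boldsymbol\lambda=\mathbf 1_N\otimes\lambda^*$, where $(x^*,\lambda^*)$ solves (2).

*Proof.* At a zero, the last two block rows force consensus. Summing each of the first two block rows over the players gives (2).

Conversely, let $(x^*,\lambda^*)$ solve (2), and take $\mathbf y,\boldsymbol\lambda$ as stated. The first row holds with $\boldsymbol\mu=0$. Put $\nu=Ax^*-c\in N_{\mathbb R^m_+}(\lambda^*)$. The blocks of $\mathbf 1_N\otimes\nu/N-\Lambda x^*+\mathbf c$ sum to zero, so this vector equals $-B_m\mathbf z$ for some $\mathbf z$. The second row then holds. ∎

## III. The Augmented Best-Response Scheme

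The splitting and the outer iteration in this section are those of [1]. Write $\mathbb T=\mathbb A+\mathcal B$, where

$$\mathbb A\psi=D\psi+b+P^T\big(\mathbb G(\mathbf y)+N_{\mathcal X^B}(P\psi)\big),\qquad \mathcal B\psi=D\psi+N_{\mathcal C}(\psi). \tag{5}$$

Let $\boldsymbol\tau_1=\mathrm{blkd}(\tau_{1i}I_n)_i$ be a matrix of positive step sizes, and define $\boldsymbol\tau_2,\boldsymbol\tau_3,\boldsymbol\tau_4$ likewise for the other three blocks. Set

$$\Phi=\mathrm{blkd}(\boldsymbol\tau_1^{-1},\dots,\boldsymbol\tau_4^{-1})-\frac12\begin{bmatrix}\rho_\mu L_n&(\Lambda\mathcal R)^T&B_n&0\\\Lambda\mathcal R&\rho_zL_m&0&B_m\\B_n^T&0&0&0\\0&B_m^T&0&0\end{bmatrix}. \tag{6}$$

**Assumption 5** (Step Sizes). The matrix $\Phi$ is positive definite.

By diagonal dominance, it is enough that the edge step sizes are below $1$ and

$$\tau_{1i}^{-1}>\tfrac12\|A_i\|_1+(\tfrac12+\rho_\mu)|\mathcal N_i|,\qquad \tau_{2i}^{-1}>\tfrac12\|A_i\|_\infty+(\tfrac12+\rho_z)|\mathcal N_i|.$$

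In Cases 2 and 3 one may take $\rho_\mu=\rho_z=0$, so these choices use local data only.

We use the inner product $\langle\psi,\psi'\rangle_{\mathcal K}=\psi^T\Phi\psi'$. On $\mathbb R^n$ we also use $\|v\|_\tau^2=v^T\tau^{-1}v$, where $\tau=\mathrm{blkd}(\tau_{1i}I_{n_i})_i$. Put $J_{\mathbb A}=(I+\Phi^{-1}\mathbb A)^{-1}$ and $R_{\mathbb A}=2J_{\mathbb A}-I$, and similarly for $\mathcal B$. Since $\mathcal B$ is maximally monotone, $R_{\mathcal B}$ is everywhere defined and nonexpansive in $\|\cdot\|_{\mathcal K}$ [13, Ch. 23].

The matrix $\Phi+D$ is block lower triangular, which makes the resolvents explicit up to the best responses. For $\tilde\psi=[\tilde{\mathbf y};\tilde{\boldsymbol\lambda};\tilde{\boldsymbol\mu};\tilde{\mathbf z}]$, let

$$\mathbf q=\mathbf q(\tilde\psi)=\tilde{\mathbf y}-\tfrac12\boldsymbol\tau_1\big(\rho_\mu L_n\tilde{\mathbf y}+(\Lambda\mathcal R)^T\tilde{\boldsymbol\lambda}+B_n\tilde{\boldsymbol\mu}\big). \tag{7}$$

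For a candidate response $v\in\mathbb R^n$, define the affine map $\Psi(\tilde\psi,v)=[\mathbf y;\boldsymbol\lambda;\boldsymbol\mu;\mathbf z]$ by

$$\begin{aligned}\mathbf y&=\mathbf y(\tilde\psi,v)=\mathbf q+\mathcal R^T(v-\mathcal R\mathbf q),\\ \boldsymbol\lambda&=\tilde{\boldsymbol\lambda}+\boldsymbol\tau_2\big(\Lambda\mathcal R(\mathbf y-\tfrac12\tilde{\mathbf y})-\tfrac{\rho_z}2L_m\tilde{\boldsymbol\lambda}-\tfrac12B_m\tilde{\mathbf z}-\mathbf c\big),\\ \boldsymbol\mu&=\tilde{\boldsymbol\mu}+\boldsymbol\tau_3B_n^T(\mathbf y-\tfrac12\tilde{\mathbf y}),\\ \mathbf z&=\tilde{\mathbf z}+\boldsymbol\tau_4B_m^T(\boldsymbol\lambda-\tfrac12\tilde{\boldsymbol\lambda}).\end{aligned} \tag{8}$$

Substitution shows that $\psi=\Psi(\tilde\psi,v)$ satisfies $P\psi=v$ and

$$\Phi(\tilde\psi-\psi)=D\psi+b+P^Tw(\tilde\psi,v),\qquad w(\tilde\psi,v):=\tau^{-1}(\mathcal R\mathbf q-v). \tag{9}$$

By triangularity, every $\psi$ for which $\Phi(\tilde\psi-\psi)-D\psi-b$ lies in the range of $P^T$ has this form. Hence $J_{\mathbb A}\tilde\psi=\Psi(\tilde\psi,p)$, where the *exact response* $p$ solves

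$$w(\tilde\psi,p)\in\mathbb G(\mathbf y(\tilde\psi,p))+N_{\mathcal X^B}(p). \tag{10}$$

In Case 1, (10) says that $p_i$ is the augmented best response

$$p_i=\operatorname*{argmin}_{v_i\in\mathcal X_i^B}\ \mathbb J_i(v_i;q_i^{-i})+\frac1{2\tau_{1i}}\|v_i-q_i^i\|^2 .$$

In Cases 2 and 3, the same formula holds with $p_{-i}$ in place of $q_i^{-i}$.

**Lemma 2.** Under Assumptions 1–5, (10) has a unique solution $p(\tilde\psi)$, and there is a constant $\ell$ with
$$\|p(\tilde\psi)-p(\tilde\psi')\|_\tau\le\ell\|\tilde\psi-\tilde\psi'\|_{\mathcal K}.$$
The map $\mathscr R_*=R_{\mathcal B}\circ R_{\mathbb A}$ is continuous, and $J_{\mathbb A}(\mathrm{Fix}(\mathscr R_*))=\mathrm{Zer}(\mathbb T)$.

*Proof.* See Appendix A. ∎

> **Algorithm 1: Distributed v-SGNE Seeking**
>
> Choose $\tilde\psi^{(0)}$. For $k=0,1,\dots$:
>
> 1. Compute $\mathbf q^{(k)}=\mathbf q(\tilde\psi^{(k)})$.
> 2. Obtain an approximate response $\bar v^{(k)}$ from Subroutine 2.
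> 3. Set $\psi^{(k+1)}=\Psi(\tilde\psi^{(k)},\bar v^{(k)})$.
> 4. Set $\bar\psi^{(k+1)}=J_{\mathcal B}(2\psi^{(k+1)}-\tilde\psi^{(k)})$.
> 5. Set $\tilde\psi^{(k+1)}=\tilde\psi^{(k)}+2\gamma_k(\bar\psi^{(k+1)}-\psi^{(k+1)})$.

To evaluate $J_{\mathcal B}$ at a point, apply (7)–(8) to that point with $v=\mathrm{Pj}_{\mathcal X}(\mathcal R\mathbf q)$, omit $\mathbf c$, and project $\boldsymbol\lambda$ onto the nonnegative orthant before computing $\mathbf z$. All these steps involve only neighbors. Each player projects onto $\mathcal X_i$ once per major iteration.

## IV. Construction of the Inexact Solver and Convergence Analysis

### A. A Warm-Started Solver

We number the samples consecutively across major iterations. Fix deterministic integers $T_k\ge1$ and parameters $\gamma_k\in(0,1]$, and put

$$s_0=0,\qquad s_{k+1}=s_k+T_k,\qquad I_k=\{s_k,\dots,s_{k+1}-1\},\qquad h_s=\gamma_k/T_k\quad(s\in I_k).$$

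The solver has a state $v_s=[v_{i,s}]_i$. It starts at some $v_0\in\mathcal X^B$ and is never reset.

> **Subroutine 2: Warm-Started Stochastic Subgradient Solver**
>
> For $s\in I_k$, each player $i$ draws one stochastic subgradient $g_{i,s}$ at a query point $u_{i,s}\in\mathbb R^n$ and sets
> $$v_{i,s+1}=\mathrm{Pj}_{\mathcal X_i^B}\big[v_{i,s}-h_s(\tau_{1i}g_{i,s}+v_{i,s}-q_i^{i(k)})\big]. \tag{11}$$
> Return $\bar v^{(k)}=\frac1{T_k}\sum_{s\in I_k}v_s$.

The query points depend on the case in Assumption 4.

- **Case 1 (frozen estimates).** Set $u_{i,s}^i=v_{i,s}$ and $u_{i,s}^{-i}=q_i^{-i(k)}$. The subroutine needs no communication.
- **Case 2 (neighbor averaging).** Set $u_{i,s}^i=v_{i,s}$ for all $s$. Starting from $u_{i,0}\in\mathcal X^B$, set $u_{i,s+1}^j=|\mathcal N_i|^{-1}\sum_{l\in\mathcal N_i}u_{l,s}^j$ for $j\ne i$.
- **Case 3 (relayed snapshots).** Fix a common integer $\delta$ at least equal to the diameter of the graph, for instance $N-1$. Set $u_{i,s}=v_{\pi(s)}$, where $\pi(s)=\delta\max\{0,\lfloor s/\delta\rfloor-1\}$.

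The second rule is standard leader-following consensus, as used for games in [14]. The third is ordinary flooding. Every $\delta$ steps, each player records its block of $v_s$. For the next $\delta$ steps, the players forward the recorded blocks they know to their neighbors. The completed snapshot is then the query point for the following $\delta$ steps. The vector $v_0$ is relayed before the start.

In Cases 2 and 3, a player sends at most one vector in $\mathbb R^n$ to each neighbor per sample, and stores at most two such vectors for its queries. The estimates $y_i^{-i}$ are not queried in these cases. We retain them so that all three cases have the same outer iteration.

In this notation, the solver of [1] runs (11) with frozen estimates. It restarts from $\tilde y_i^{i(k)}$, uses $h_s=2/(s-s_k+2)$, and returns the last iterate.

**Assumption 6** (Stochastic Subgradients). The initial data are deterministic. There are a filtration $(\mathcal F_s)$ and a constant $G$ such that $g_s=[g_{i,s}]_i$ is $\mathcal F_{s+1}$-measurable and, almost surely for $s\in I_k$,

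$$\bar g_{i,s}:=\mathbb E[g_{i,s}\mid\mathcal F_s]\in\partial_{x_i}\mathbb J_i(u_{i,s}),\qquad \mathbb E[\|g_s\|^2\mid\mathcal F_s]\le G^2(1+\|\tilde\psi^{(k)}\|^2).$$

These are the unbiasedness and second-moment conditions of [1, Assumption 7], imposed at our query points.

### B. Convergence Results

We consider schedules that satisfy

$$\bar\gamma:=\sup_k\gamma_k<1,\qquad\sum_k\gamma_k=\infty,\qquad\Sigma:=\sum_k\frac{\gamma_k^2}{T_k}=\sum_sh_s^2<\infty. \tag{12}$$

Assumptions 1–6 are in force in Lemmas 3–6. The letter $C$ denotes finite deterministic constants that depend on the schedule only through $\bar\gamma$ and an upper bound for $\Sigma$.

The first lemma measures how much monotonicity is lost by querying at $u_{i,s}$. After it, the three cases are treated together.

**Lemma 3.** There are constants $C_0\ge0$ and $\varrho\in(0,1)$, independent of the schedule, with the following property. Put
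$$\chi_s=C_0\Big(\varrho^s+\sum_{r<s}\varrho^{s-1-r}\|v_{r+1}-v_r\|\Big),$$
and let $\mathbf y_s=\mathbf y(\tilde\psi^{(k)},v_s)$ for $s\in I_k$. Almost surely, for all $k$, all $s\in I_k$ and all $x\in\mathcal X^B$,

$$\langle\bar g_s-f,v_s-x\rangle+\tfrac{\rho_\mu}2\mathbf y_s^TL_n\mathbf y_s\ge-\chi_s\qquad\text{for all }f\in\mathbb F(x), \tag{13}$$

$$\langle\bar g_s-f,v_s-x\rangle\ge-\chi_s\qquad\text{for all }f\in\mathbb G(\mathbf y(\tilde\psi^{(k)},x)). \tag{14}$$

*Proof.* See Appendix B. ∎

For $s\in I_k$, put $w_s=w(\tilde\psi^{(k)},v_s)$, $d_s=\tau(g_s-w_s)$ and $\zeta_s=g_s-\bar g_s$. Then (11) reads $v_{s+1}=\mathrm{Pj}_{\mathcal X^B}(v_s-h_sd_s)$. We collect all error terms in

$$\varepsilon_s(x)=2h_s\chi_s+h_s^2\|d_s\|_\tau^2-2h_s\langle\zeta_s,v_s-x\rangle . \tag{15}$$

Also put $\Delta_k=\|\bar\psi^{(k+1)}-\psi^{(k+1)}\|_{\mathcal K}$ and $p_k=p(\tilde\psi^{(k)})$. The next lemma is the cancellation described in the introduction: the solver error $\bar v^{(k)}-p_k$ does not appear in it.

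**Lemma 4.** For $\tilde\psi^*\in\mathrm{Fix}(\mathscr R_*)$, put $x^*=p(\tilde\psi^*)$ and
$$V_k(\tilde\psi^*)=\|\tilde\psi^{(k)}-\tilde\psi^*\|_{\mathcal K}^2+2\|v_{s_k}-x^*\|_\tau^2 .$$
Almost surely, for all $k$ and all such $\tilde\psi^*$,

$$V_{k+1}(\tilde\psi^*)+4\gamma_k(1-\gamma_k)\Delta_k^2\le V_k(\tilde\psi^*)+2\sum_{s\in I_k}\varepsilon_s(x^*). \tag{16}$$

*Proof.* See Appendix C. ∎

Inequality (16) controls the motion of the outer state. This in turn lets the solver follow the exact response.

**Lemma 5.** Put $E_k=\|v_{s_k}-p_k\|_\tau^2$ and $\bar E_k=\frac1{T_k}\sum_{s\in I_k}\|v_s-p_k\|_\tau^2$. Almost surely, for all $k$,

$$\|v_{s+1}-p_k\|_\tau^2\le(1-2h_s)\|v_s-p_k\|_\tau^2+\varepsilon_s(p_k)\qquad(s\in I_k), \tag{17}$$

$$E_{k+1}+\gamma_k\bar E_k\le E_k+8\ell^2\gamma_k\Delta_k^2+\sum_{s\in I_k}\omega_s\varepsilon_s(p_k), \tag{18}$$

where $\omega_s=1+\gamma_k(s-s_k+1)/T_k\in[1,2]$.

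*Proof.* See Appendix D. ∎

**Lemma 6.** Under (12), $\sup_k\mathbb E\|\tilde\psi^{(k)}\|^2\le C$ and

$$\sum_s\mathbb E\big[h_s\chi_s+h_s^2\|d_s\|_\tau^2+h_s^2\|\zeta_s\|^2\big]\le C. \tag{19}$$

*Proof.* See Appendix E. ∎

As in [1], let $\mathrm{res}(\tilde\psi)=\|\tilde\psi-\mathscr R_*\tilde\psi\|_{\mathcal K}$ be the residual of the exact DR map.

**Theorem 1.** Suppose that Assumptions 1–6 and (12) hold. Run Algorithm 1 with Subroutine 2, using the query rule for the case that holds in Assumption 4. Then, almost surely, there is a $\tilde\psi^*\in\mathrm{Fix}(\mathscr R_*)$ such that

$$\tilde\psi^{(k)}\to\tilde\psi^*,\qquad\psi^{(k)}\to J_{\mathbb A}\tilde\psi^*,\qquad\bar\psi^{(k)}\to J_{\mathbb A}\tilde\psi^*. \tag{20}$$

The limit $J_{\mathbb A}\tilde\psi^*$ has $\mathbf y=\mathbf 1_N\otimes x^*$ and $\boldsymbol\lambda=\mathbf 1_N\otimes\lambda^*$, where $(x^*,\lambda^*)$ solves (2). In particular $x^*$ is a v-SGNE. Moreover, $v_s\to x^*$ almost surely, and

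$$\sum_k\gamma_k\,\mathbb E[\mathrm{res}(\tilde\psi^{(k)})^2]\le C,\qquad\text{so that}\qquad\min_{k<K}\mathbb E[\mathrm{res}(\tilde\psi^{(k)})^2]\le\frac C{\sum_{k<K}\gamma_k}. \tag{21}$$

*Proof.* See Appendix F. ∎

For a comparison, take $\gamma_k=\frac12(k+1)^{-\alpha}$ and $T_k=\lceil(k+1)^\beta\rceil$, with $0\le\alpha\le1$ and $\beta\ge0$.

| Schedule | [1, Thm. 3] | Theorem 1 |
|---|---|---|
| General $\alpha,\beta$ | $2\alpha+\beta>2$ | $2\alpha+\beta>1$ |
| Constant relaxation ($\alpha=0$) | $\beta>2$ | $\beta>1$ |
| One sample per iteration ($\beta=0$) | not covered | $\alpha>1/2$ |

For admissible schedules with $\alpha<1$, the bound in (21) is $O(K^{\alpha-1})$. We do not claim that this rate is optimal. All three sequences in (20) are computed by the players, so no final high-accuracy best response is needed to read off the equilibrium.

### C. Sharpness of the Sampling Condition

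Consider the following game on any graph satisfying Assumption 3:

$$n_i=m=1,\qquad\mathcal X_i=[-1,1],\qquad A=0,\qquad c=1,\qquad J_i=\xi_ix_i .$$

The samples of the $\xi_i$ are independent and uniform on $\{-1,1\}$. Take any step sizes satisfying Assumption 5, and let $\mathcal X_i^B=[-2-\tau_{1i},2+\tau_{1i}]$. Since $\mathbb F\equiv0$, Assumptions 1–6 hold, and the game belongs to each of Cases 1(a), 2 and 3.

**Theorem 2.** Let $\gamma_k\in(0,1]$ and $\sum_k\gamma_k^2/T_k=\infty$. For the game above and any initial data, the event that (20) holds for some fixed point $\tilde\psi^*$ has probability zero. This is true for Subroutine 2 with each query rule, and also for the solver of [1].

*Proof.* See Appendix G. ∎

Thus, when $\sup_k\gamma_k<1$ and $\sum_k\gamma_k=\infty$, our algorithm satisfies (20) almost surely on all problems in any one of the three cases **if and only if** $\sum_k\gamma_k^2/T_k<\infty$. This is a worst-case statement. A particular game, or a subclass such as Case 1(b), may allow weaker conditions.

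## V. Case Study

### A. Market Games Without Strong Convexity

Cournot and assembly games of the kind simulated in [1, Sec. V] have objectives

$$\mathbb J_i(x)=\phi_i(x_i)+(a+MAx)^TA_ix_i .$$

Let $M$ be symmetric positive semidefinite. Let each $\phi_i$ be any finite convex function, such as a piecewise linear recourse cost. Then

$$\mathbb F(x)=\big(A^TMA+\mathrm{blkd}(A_i^TMA_i)_i\big)x+A^Ta+\prod_i\partial\phi_i(x_i).$$

The matrix is positive semidefinite and the rivals' decisions enter linearly, so Case 2 holds. Under the remaining assumptions, Theorem 1 applies with $T_k=1$ and $\rho_\mu=0$. The strongly convex quadratic costs and the numerical search for $\rho_\mu$ used in [1] are not needed.

### B. Games Outside the Earlier Convergence Condition

Take two scalar players with $\mathbb J_1=x_1x_2$ and $\mathbb J_2=-x_1x_2$. This game is monotone but not strongly monotone, so Case 1(b) fails. At $y_1=[t;1]$ and $y_2=[t;0]$,

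$$\big\langle\mathcal R^T\tilde{\mathbb F}(\mathbf y)+\tfrac{\rho_\mu}2L_n\mathbf y,\ \mathbf y\big\rangle=t+\tfrac{\rho_\mu}2 .$$

This is negative for $t<-\rho_\mu/2$, while the operator vanishes at the origin. Hence Case 1(a) fails for every $\rho_\mu$. Case 2 holds.

Now add $|x_1-x_2|^{3/2}$ to both objectives, and take $\mathcal X^B=[-1,1]^2$. This adds the gradient of a convex function to $\mathbb F$, so the game remains monotone. The partial gradients are no longer Lipschitz in the rival's decision, but Case 3 still applies.

## VI. Conclusion and Future Directions

A warm-started, averaged inner solver weakens the sampling condition of the augmented best-response scheme from summability of $\gamma_k/\sqrt{T_k}$ to square summability. The new condition is necessary in the worst case. With one exchange between neighbors per sample, the scheme covers all monotone games satisfying the standing assumptions.

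Three questions are not settled here. Theorem 1 does not cover relaxation parameters approaching $1$, which [1] permits. For the restarted solver of [1], we do not determine the exact threshold between its sufficient condition and the necessary condition of Theorem 2. It is also open whether general monotone games can be handled under (12) with a bounded number of exchanges per major iteration when $T_k$ is unbounded.

## Appendix

### A. Proof of Lemma 2

Fix $\tilde\psi$. The map $v\mapsto\mathbb G(\mathbf y(\tilde\psi,v))$ is monotone on $\mathcal X^B$. In Case 1 it is the product of the subdifferentials of the convex functions $\mathbb J_i(\cdot\,;q_i^{-i})$, and in the other cases it is $\mathbb F$. It is also bounded on $\mathcal X^B$, with closed graph and nonempty convex values.

Kakutani's theorem therefore applies to

$$(v,f)\mapsto\{\mathrm{Pj}_{\mathcal X^B}(\mathcal R\mathbf q-\tau f)\}\times\mathbb G(\mathbf y(\tilde\psi,v))$$

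on the product of $\mathcal X^B$ and a large closed ball. The first component of a fixed point solves (10), because normal cones of a box are invariant under positive diagonal scaling.

Let $p,p'$ solve (10) for $\tilde\psi,\tilde\psi'$. Subtract the two inclusions and take the inner product with $p-p'$. If $\tilde\psi=\tilde\psi'$, or if Case 2 or 3 holds, monotonicity gives

$$\|p-p'\|_\tau^2\le\langle\tau^{-1}\mathcal R(\mathbf q-\mathbf q'),p-p'\rangle .$$

This proves uniqueness in all cases and Lipschitz continuity in Cases 2 and 3.

In Case 1(b), insert $\tilde{\mathbb F}(\mathbf y(\tilde\psi,p'))$ and use $\|\mathbf y(\tilde\psi,p')-\mathbf y(\tilde\psi',p')\|\le\|\mathbf q-\mathbf q'\|$. The same inequality then holds with the extra term $\theta_2\|\mathbf q-\mathbf q'\|\|p-p'\|$ on the right, which again gives Lipschitz continuity. In Case 1(a), $\mathbb A$ is monotone by (3) and (5). Hence $J_{\mathbb A}$ is nonexpansive in $\|\cdot\|_{\mathcal K}$, and $p=PJ_{\mathbb A}$ is Lipschitz.

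Consequently $J_{\mathbb A}$ and $\mathscr R_*$ are single-valued and continuous. With $\psi=J_{\mathbb A}\tilde\psi$, the equation $\mathscr R_*\tilde\psi=\tilde\psi$ is equivalent to $J_{\mathcal B}(2\psi-\tilde\psi)=\psi$, that is, to $-\Phi(\tilde\psi-\psi)\in\mathcal B\psi$. Since $\Phi(\tilde\psi-\psi)\in\mathbb A\psi$, this implies $0\in\mathbb T\psi$. Conversely, if $a\in\mathbb A\psi$ and $-a\in\mathcal B\psi$, then $\tilde\psi=\psi+\Phi^{-1}a$ is a fixed point with $J_{\mathbb A}\tilde\psi=\psi$. ∎

### B. Proof of Lemma 3

We work on the event of probability one on which all the inclusions in Assumption 6 hold.

*Case 1.* Here $\bar g_s\in\tilde{\mathbb F}(\mathbf y_s)$, and we take $C_0=0$. Inequality (14) follows from convexity of $\mathbb J_i(\cdot\,;q_i^{-i(k)})$. In Case 1(a), (13) is the monotonicity inequality between $\mathbf y_s$ and $\mathbf 1_N\otimes x$.

In Case 1(b) we use the decomposition from [2]. Write $\mathbf y_s=\mathbf 1_N\otimes a+\mathbf y^\perp$, with $\mathbf y^\perp$ orthogonal to the consensus subspace. Then

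$$v_s-x=(a-x)+\mathcal R\mathbf y^\perp,\qquad\bar g_s-f=\big(\tilde{\mathbb F}(\mathbf y_s)-\mathbb F(a)\big)+\big(\mathbb F(a)-\mathbb F(x)\big).$$

Since $\|\mathcal R\|=1$,

$$\begin{aligned}\langle\bar g_s-f,v_s-x\rangle&\ge\eta\|a-x\|^2-(\theta_1+\theta_2)\|a-x\|\|\mathbf y^\perp\|-\theta_2\|\mathbf y^\perp\|^2\\&\ge-\Big(\frac{(\theta_1+\theta_2)^2}{4\eta}+\theta_2\Big)\|\mathbf y^\perp\|^2 .\end{aligned}$$

Now (13) follows from $\mathbf y_s^TL_n\mathbf y_s\ge\sigma_1\|\mathbf y^\perp\|^2$ and the bound on $\rho_\mu$.

In the remaining cases, $\mathbb G(\mathbf y(\tilde\psi^{(k)},x))=\mathbb F(x)$ and $L_n\succeq0$. It therefore suffices to prove (14).

*Case 2.* All query points lie in $\mathcal X^B$ by convexity. Fix $j$ and put $e_{i,s}^j=u_{i,s}^j-v_{j,s}$, so that $e_{j,s}^j=0$. For $i\ne j$,

$$e_{i,s+1}^j=\frac1{|\mathcal N_i|}\sum_{l\in\mathcal N_i\setminus\{j\}}e_{l,s}^j-(v_{j,s+1}-v_{j,s}).$$

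The matrix of this recursion is the transition matrix of the simple random walk killed at $j$. Its spectral radius is less than $1$ because the graph is connected. Choose $\varrho<1$ larger than all $N$ of these spectral radii. Unrolling the recursions gives

$$\sum_i\|u_{i,s}-v_s\|\le C\Big(\varrho^s+\sum_{r<s}\varrho^{s-1-r}\|v_{r+1}-v_r\|\Big),$$

with $C$ independent of the schedule.

By the hypothesis of Case 2, some $f_s\in\mathbb F(v_s)$ satisfies $\|\bar g_s-f_s\|\le\theta\sum_i\|u_{i,s}-v_s\|$. Since $\langle f_s-f,v_s-x\rangle\ge0$ and $\mathcal X^B$ is bounded, (14) follows.

*Case 3.* All players query the same point, so $\bar g_s\in\mathbb F(v_{\pi(s)})$. Let $M_F$ bound $\mathbb F$ on $\mathcal X^B$. Monotonicity gives

$$\langle\bar g_s-f,v_s-x\rangle\ge\langle\bar g_s-f,v_s-v_{\pi(s)}\rangle\ge-2M_F\sum_{r=\pi(s)}^{s-1}\|v_{r+1}-v_r\| .$$

Because $s-\pi(s)<2\delta$, (14) holds with any $\varrho\in(0,1)$ and $C_0=2M_F\varrho^{-2\delta}$. ∎

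### C. Proof of Lemma 4

The projection onto $\mathcal X^B$ acts coordinatewise, so it is nonexpansive in $\|\cdot\|_\tau$. Expanding the square in (11) and using (15), we obtain, for every $x\in\mathcal X^B$,

$$\|v_{s+1}-x\|_\tau^2\le\|v_s-x\|_\tau^2-2h_s\big(\langle\bar g_s-w_s,v_s-x\rangle+\chi_s\big)+\varepsilon_s(x). \tag{22}$$

Fix $k$ and write $\tilde\psi=\tilde\psi^{(k)}$ and $\psi(v)=\Psi(\tilde\psi,v)$. Let $\psi^*=J_{\mathbb A}\tilde\psi^*$. By Lemmas 1 and 2, its first block is $\mathbf 1_N\otimes x^*$. By (10),

$$w^*:=w(\tilde\psi^*,x^*)=f^*+\nu^*,\qquad f^*\in\mathbb F(x^*),\quad\nu^*\in N_{\mathcal X^B}(x^*).$$

Define

$$H(v)=\langle\tilde\psi-\tilde\psi^*,\psi(v)-\psi^*\rangle_{\mathcal K}-\|\psi(v)-\psi^*\|_{\mathcal K}^2 .$$

Since $\psi(\cdot)$ is affine, $H$ is concave. Subtract (9) at $(\tilde\psi^*,x^*)$ from (9) at $(\tilde\psi,v_s)$, and take the inner product with $\psi(v_s)-\psi^*$. For $s\in I_k$ this gives

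$$\begin{aligned}H(v_s)&=\langle w_s-w^*,v_s-x^*\rangle+(\psi(v_s)-\psi^*)^TD(\psi(v_s)-\psi^*)\\&\ge\langle w_s-w^*,v_s-x^*\rangle+\tfrac{\rho_\mu}2\mathbf y_s^TL_n\mathbf y_s .\end{aligned} \tag{23}$$

*The inner loop.* We have

$$\langle\bar g_s-w_s,v_s-x^*\rangle=\langle\bar g_s-f^*,v_s-x^*\rangle-\langle\nu^*,v_s-x^*\rangle-\langle w_s-w^*,v_s-x^*\rangle .$$

Here $\langle\nu^*,v_s-x^*\rangle\le0$. By (13) and (23), the right side is at least $-\chi_s-H(v_s)$. Insert this in (22) and sum over $I_k$. Concavity gives $\sum_{s\in I_k}h_sH(v_s)\le\gamma_kH(\bar v^{(k)})$, so

$$\|v_{s_{k+1}}-x^*\|_\tau^2\le\|v_{s_k}-x^*\|_\tau^2+2\gamma_kH(\bar v^{(k)})+\sum_{s\in I_k}\varepsilon_s(x^*). \tag{24}$$

*The outer step.* Put $\hat\psi=2\psi(\bar v^{(k)})-\tilde\psi$ and $\hat\psi^*=2\psi^*-\tilde\psi^*$. Expanding the square yields

$$\|\hat\psi-\hat\psi^*\|_{\mathcal K}^2=\|\tilde\psi-\tilde\psi^*\|_{\mathcal K}^2-4H(\bar v^{(k)}).$$

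Moreover,

$$R_{\mathcal B}\hat\psi^*=\tilde\psi^*,\qquad R_{\mathcal B}\hat\psi-\tilde\psi=2(\bar\psi^{(k+1)}-\psi^{(k+1)}),\qquad\tilde\psi^{(k+1)}=(1-\gamma_k)\tilde\psi+\gamma_kR_{\mathcal B}\hat\psi .$$

The identity for the squared norm of a convex combination and the nonexpansiveness of $R_{\mathcal B}$ now give

$$\|\tilde\psi^{(k+1)}-\tilde\psi^*\|_{\mathcal K}^2\le\|\tilde\psi-\tilde\psi^*\|_{\mathcal K}^2-4\gamma_kH(\bar v^{(k)})-4\gamma_k(1-\gamma_k)\Delta_k^2 . \tag{25}$$

Adding twice (24) to (25) cancels $H(\bar v^{(k)})$ and proves (16). ∎

### D. Proof of Lemma 5

By (10), $w(\tilde\psi^{(k)},p_k)=f+\nu$ with $f\in\mathbb G(\mathbf y(\tilde\psi^{(k)},p_k))$ and $\nu\in N_{\mathcal X^B}(p_k)$. For $s\in I_k$ we then have $w_s=f+\nu-\tau^{-1}(v_s-p_k)$. By (14),

$$\begin{aligned}\langle\bar g_s-w_s,v_s-p_k\rangle&=\langle\bar g_s-f,v_s-p_k\rangle-\langle\nu,v_s-p_k\rangle+\|v_s-p_k\|_\tau^2\\&\ge-\chi_s+\|v_s-p_k\|_\tau^2 .\end{aligned}$$

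Together with (22), this proves (17).

Let $E'=\|v_{s_{k+1}}-p_k\|_\tau^2$. Summing (17) over $I_k$ gives

$$E'+2\gamma_k\bar E_k\le E_k+\sum_{s\in I_k}\varepsilon_s(p_k).$$

Next drop the term $-2h_s\|v_s-p_k\|_\tau^2$ from (17), sum from $s=r$ to $s_{k+1}-1$, and average over $r\in I_k$. This gives

$$E'\le\bar E_k+\sum_{s\in I_k}\frac{s-s_k+1}{T_k}\,\varepsilon_s(p_k).$$

Adding $\gamma_k$ times the second inequality to the first, we get

$$(1+\gamma_k)E'+\gamma_k\bar E_k\le E_k+\sum_{s\in I_k}\omega_s\varepsilon_s(p_k).$$

Finally, Lemma 2 gives $\|p_{k+1}-p_k\|_\tau\le2\ell\gamma_k\Delta_k$. By Young's inequality,

$$E_{k+1}\le(1+\gamma_k)E'+(1+\gamma_k^{-1})\,4\ell^2\gamma_k^2\Delta_k^2\le(1+\gamma_k)E'+8\ell^2\gamma_k\Delta_k^2 .$$

This proves (18). ∎

### E. Proof of Lemma 6

Fix a deterministic $\tilde\psi^*\in\mathrm{Fix}(\mathscr R_*)$, which exists by Lemmas 1 and 2. Put $U_k=1+\max_{j\le k}\mathbb EV_j(\tilde\psi^*)$. Each $U_k$ is finite, because $\bar v^{(j)}\in\mathcal X^B$ and steps 3–5 of Algorithm 1 are Lipschitz maps.

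For every $r<s_{k+1}$, Assumption 6 and the definition of $w_r$ give

$$\mathbb E\|d_r\|_\tau^2+\mathbb E\|\zeta_r\|^2\le CU_k .$$

Since $\|v_{r+1}-v_r\|\le h_r\|d_r\|$ and $U_k\ge1$, also $\mathbb E\|v_{r+1}-v_r\|\le Ch_rU_k$. Therefore, for $s\in I_k$,

$$\mathbb E\big[h_s\chi_s+h_s^2\|d_s\|_\tau^2+h_s^2\|\zeta_s\|^2\big]\le CU_ka_s,\qquad a_s:=h_s^2+h_s\varrho^s+h_s\sum_{r<s}\varrho^{s-1-r}h_r . \tag{26}$$

Using $h_s\le1$ and $2h_sh_r\le h_s^2+h_r^2$, we find

$$\sum_sa_s\le\Sigma+\frac{1+\Sigma}{1-\varrho}.$$

The last term of $\varepsilon_s(x^*)$ has mean zero, because $v_s$ is bounded and $\mathcal F_s$-measurable. Taking expectations in (16) thus gives

$$U_{k+1}\le\Big(1+C\sum_{s\in I_k}a_s\Big)U_k .$$

Hence $U_k\le U_0\exp(C\sum_sa_s)$ for all $k$. This bounds $\mathbb E\|\tilde\psi^{(k)}\|^2$, and (19) follows from (26). ∎

### F. Proof of Theorem 1

*Step 1: the residual.* Take expectations in (16) for a deterministic fixed point, and sum over $k$. Since $\bar\gamma<1$, Lemma 6 gives $\sum_k\gamma_k\mathbb E\Delta_k^2\le C$.

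For $s\in I_k$, the point $p_k$ is bounded and $\mathcal F_s$-measurable, so the last term of $\varepsilon_s(p_k)$ also has mean zero. Then (18) and (19) give $\sum_k\gamma_k\mathbb E\bar E_k\le C$.

Let $\hat\psi$ be as in Appendix C. Nonexpansiveness of $R_{\mathcal B}$ and Jensen's inequality yield

$$\begin{aligned}\mathrm{res}(\tilde\psi^{(k)})&\le\|\tilde\psi^{(k)}-R_{\mathcal B}\hat\psi\|_{\mathcal K}+2\|\Psi(\tilde\psi^{(k)},\bar v^{(k)})-\Psi(\tilde\psi^{(k)},p_k)\|_{\mathcal K}\\&\le2\Delta_k+C\bar E_k^{1/2}.\end{aligned} \tag{27}$$

This proves (21).

*Step 2: one event for all fixed points.* Let $k(s)$ be the index with $s\in I_{k(s)}$. By (19) and the boundedness of $\mathcal X^B$, the partial sums of

$$\sum_sh_s\zeta_s,\quad\sum_sh_s\langle\zeta_s,v_s\rangle,\quad\sum_sh_s\langle\zeta_s,v_s-p_{k(s)}\rangle,\quad\sum_s\omega_sh_s\langle\zeta_s,v_s-p_{k(s)}\rangle$$

are martingales bounded in $L^2$, so these four series converge almost surely. By (19) and Step 1, the nonnegative series

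$$\sum_s\big(h_s\chi_s+h_s^2\|d_s\|_\tau^2\big)\qquad\text{and}\qquad\sum_k\gamma_k(\Delta_k^2+\bar E_k)$$

are almost surely finite. Fix a sample path on which all six series converge and (16)–(18) hold.

On this path, $\sum_s\varepsilon_s(x)$ converges for every $x\in\mathcal X^B$. For any fixed point $\tilde\psi^*$, (16) shows that

$$V_k(\tilde\psi^*)-2\sum_{s<s_k}\varepsilon_s(p(\tilde\psi^*))$$

is nonincreasing in $k$. It is also bounded below. Hence $V_k(\tilde\psi^*)$ converges for all fixed points simultaneously, and $(\tilde\psi^{(k)})$ is bounded.

The series $\sum_s\varepsilon_s(p_{k(s)})$ converges as well. Let $\kappa_k$ be the largest absolute value of its sums over subintervals of $I_k$. The Cauchy criterion gives $\kappa_k\to0$. By (17),

$$\|v_{s'}-p_k\|_\tau^2\le\|v_s-p_k\|_\tau^2+\kappa_k\qquad(s_k\le s\le s'\le s_{k+1}). \tag{28}$$

*Step 3: identification of the limit.* Since $\sum_k\gamma_k=\infty$, there is a subsequence along which $\Delta_k\to0$ and $\bar E_k\to0$. Pass to a further subsequence along which $\tilde\psi^{(k)}$ converges, and call the limit $\tilde\psi^*$. By (27) and the continuity of $\mathscr R_*$, this limit is a fixed point. Put $x^*=p(\tilde\psi^*)$.

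Along this subsequence, $p_k\to x^*$. Also $\tilde\psi^{(k+1)}\to\tilde\psi^*$, because $\Delta_k\to0$. Averaging (28) over $s\in I_k$ with $s'=s_{k+1}$ gives

$$\|v_{s_{k+1}}-p_k\|_\tau^2\le\bar E_k+\kappa_k\to0 .$$

Thus $V_{k+1}(\tilde\psi^*)\to0$ along the subsequence. By Step 2 the whole sequence tends to zero, so $\tilde\psi^{(k)}\to\tilde\psi^*$ and $v_{s_k}\to x^*$.

It follows that $p_k\to x^*$ along the whole sequence. Then (28) with $s=s_k$ shows that $v_s\to x^*$, and therefore $\bar v^{(k)}\to x^*$. By continuity,

$$\psi^{(k+1)}\to\Psi(\tilde\psi^*,x^*)=J_{\mathbb A}\tilde\psi^*,\qquad\bar\psi^{(k+1)}\to J_{\mathcal B}R_{\mathbb A}\tilde\psi^*=J_{\mathbb A}\tilde\psi^* .$$

Lemmas 1 and 2 give the stated form of this limit. ∎

### G. Proof of Theorem 2

The sampled gradients do not depend on the query points, so the three query rules produce the same iterates. We follow player 1 and write $\xi_s$ for its samples. For $s\in I_k$, define

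$$\beta_s=\frac1{T_k}\quad\text{for Subroutine 2},\qquad\beta_s=\frac{2(s-s_k+1)}{T_k(T_k+1)}\quad\text{for the solver of [1]},$$

and put $S_K=\sum_{k<K}\gamma_k\sum_{s\in I_k}\beta_s\xi_s$.

In both cases the weights on $I_k$ sum to one, so $\sum_{s\in I_k}\beta_s^2\ge1/T_k$. Thus $S_K$ is a sum of independent symmetric variables bounded by $1$, and its variance tends to infinity. The Lindeberg central limit theorem gives $\Pr(S_K>t)\to\frac12$ for every $t$. Hence $\Pr(\limsup_KS_K=\infty)\ge\frac12$. By Kolmogorov's zero–one law and symmetry,

$$\limsup_KS_K=+\infty\quad\text{and}\quad\liminf_KS_K=-\infty\qquad\text{almost surely}. \tag{29}$$

We show that (29) fails on every sample path satisfying (20).

On such a path, $x^*=p(\tilde\psi^*)$ lies in $\mathcal X$, and hence in the interior of $\mathcal X^B$. Then (10) gives $w(\tilde\psi^*,x^*)=0$, so $a_k:=q_1^{1(k)}\to x_1^*$. For large $k$ we have $|a_k|\le2$, and therefore $a_k-\tau_{11}\xi_s\in\mathcal X_1^B$. From then on the projection in (11) is inactive for both solvers, and

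$$v_{1,s+1}=(1-h_s)v_{1,s}+h_s(a_k-\tau_{11}\xi_s).$$

For the solver of [1], the first step of each major iteration has $h_s=1$, so its restart point plays no role.

Let $w^{(k)}=(a_k-\bar v_1^{(k)})/\tau_{11}$, where $\bar v^{(k)}$ is the output of the solver in use. For Subroutine 2, summing the recursion over $I_k$ gives

$$\gamma_kw^{(k)}=\gamma_k\sum_{s\in I_k}\beta_s\xi_s+\frac{v_{1,s_{k+1}}-v_{1,s_k}}{\tau_{11}} .$$

For the solver of [1], put $t=s-s_k$. The recursion becomes

$$(t+1)(t+2)(v_{1,s+1}-a_k)=t(t+1)(v_{1,s}-a_k)-2(t+1)\tau_{11}\xi_s ,$$

and summing gives $w^{(k)}=\sum_{s\in I_k}\beta_s\xi_s$. For either solver, it follows that

$$\sum_{k<K}\gamma_kw^{(k)}-S_K\quad\text{is bounded in }K. \tag{30}$$

Let $\mathbf e=[\mathbf 1_N\otimes e_1;0;0;0]$, where $e_1$ is the first unit vector of $\mathbb R^n$. Since $\Lambda=0$ and $\mathbf 1_N^TB=0$, we have $\mathbf e^TD=0$. Also $\mathbf e^Tb=0$ and $P\mathbf e=e_1$. Adding (9) to the inclusion that defines $\bar\psi^{(k+1)}$ gives

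$$\Phi(\psi^{(k+1)}-\bar\psi^{(k+1)})\in D(\psi^{(k+1)}+\bar\psi^{(k+1)})+b+P^Tw(\tilde\psi^{(k)},\bar v^{(k)})+N_{\mathcal C}(\bar\psi^{(k+1)}).$$

Consequently,

$$\mathbf e^T\Phi(\tilde\psi^{(k+1)}-\tilde\psi^{(k)})=-2\gamma_k(w^{(k)}+\nu_k),\qquad\nu_k\in N_{[-1,1]}(\bar y_1^{1(k+1)}).$$

The sequence $(\tilde\psi^{(k)})$ is bounded, so (30) shows that $S_K+\sum_{k<K}\gamma_k\nu_k$ is bounded.

By (20), $\bar y_1^{1(k)}$ converges, so it eventually avoids at least one endpoint of $[-1,1]$. Hence either $\nu_k\ge0$ for all large $k$, or $\nu_k\le0$ for all large $k$. Then $S_K$ is bounded above or bounded below, and (29) fails on this path. The event (20) therefore has probability zero. ∎
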